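# Sharp Cut-off Constants for Estimating General Stationary Processes by the Context Algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Context algorithm estimates the memory of a stationary process on a finite space $\mathcal X$ by pruning a tree at a cut-off $K_n\sim C\log n$. Ferrari & Wyner (2003) obtained consistency in probability at a growing depth, for geometrically mixing processes and $C>2|\mathcal X|+3$. We prove almost sure consistency for every $C>1$ under weaker assumptions, and show that the constant $1$ cannot be lowered on any alphabet. Without mixing the critical constant is $3/2$: above it no stationary process has its tree overestimated in the limit, and below it some binary ergodic process does.

Key words: Context algorithm, context tree, minimal cut-off, overestimation, strong consistency, strong mixing.

## 1 Introduction

In a categorical time series, the amount of past that matters for the next symbol may depend on the past itself. A variable length Markov chain (VLMC) records this dependence in a finite tree. A general stationary process also has such a tree, usually an infinite one. The Context algorithm of Rissanen (1983), in the form given by Bühlmann & Wyner (1999), estimates the tree with no prior bound on its depth. It starts from all strings repeated in the data and removes a leaf whenever a likelihood ratio statistic falls below a cut-off $K_n\sim C\log n$. A smaller cut-off reveals more memory, at the risk of inventing some.

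Ferrari & Wyner (2003) analysed the algorithm as a sieve. Their main theorem concerns geometrically mixing processes on $m$ symbols. It states that, for $C>2m+3$, the estimated and true trees agree up to a growing depth with probability tending to one.

We determine how small $C$ may be. Under mixing, every $C>1$ gives almost sure recovery at a growing depth, whatever the size of the alphabet, while every $C<1$ fails for some independent sequence. Over all stationary processes, the critical constant for avoiding overestimation is exactly $3/2$.

The two constants count the tests that the algorithm effectively performs. A sample has up to order $n^2$ substrings, but under mixing only $n^{1+o(1)}$ of them are repeated. A general process can copy long stretches of its own past, and it can choose what to copy after seeing which stretches were followed by rare symbols. This raises the effective number of tests to $n^{3/2+o(1)}$, and no further.

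Section 2 defines context trees and Section 3 describes the algorithm. Section 4 states the results and compares them with earlier work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Variable length Markov chains

### 2.1 Definition

Let $\{X_t:t\in\mathbb Z\}$ be a stationary process on a set $\mathcal X$ with $m\ge2$ elements. Logarithms are natural. Strings are written in chronological order, and $w\preceq v$ means that $w$ is a suffix of $v$, possibly empty or equal to $v$. A string $w$ *occurs at time* $t\ge|w|$ if $X_{t-|w|+1}^t=w$. We write $P(w)$ for the probability of this event and put $P(x|w)=P(wx)/P(w)$.

**Definition 1.** A string $w$ with $P(w)>0$ is *sufficient* if $P(\cdot|v)=P(\cdot|w)$ for all $v\succeq w$ with $P(v)>0$. A *context* is a sufficient string with no sufficient proper suffix.

A sufficient string satisfies
$$\mathbb P[X_{t+1}=x\mid X_1^t]=P(x|w)\quad\text{a.s. on the event that $w$ occurs at time $t$.}\tag{1}$$
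We measure the randomness of the next symbol by $\varepsilon(w)=1-\max_xP(x|w)$.

### 2.2 Tree representation

Strings form a tree in which the children of $w$ are the strings $uw$, $u\in\mathcal X$. We identify a context tree with its set of internal nodes.

**Definition 2.** The *context tree* $\tau$ is the set of strings of positive probability that are not sufficient. Its truncation at level $d$ is $\tau|_d=\{w\in\tau:|w|<d\}$. The process is a VLMC if $\tau$ is finite.

The contexts are the leaves attached to these nodes. We do not merge siblings, so $\tau$ describes what Ferrari & Wyner call the complete context tree, or equivalently the context function.

## 3 The Context algorithm

Let $N_n(w,x)$ be the number of occurrences of $wx$ in $X_1^n$. Put $N_n(w)=\sum_xN_n(w,x)$ and $\widehat P_n(x|w)=N_n(w,x)/N_n(w)$. With $D$ the Kullback–Leibler information, define
$$\Delta_n(uw)=N_n(uw)\,D\big(\widehat P_n(\cdot|uw),\widehat P_n(\cdot|w)\big),\qquad \Lambda_n(w)=\sum_{u\in\mathcal X}\Delta_n(uw),$$
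where terms with a zero count vanish. Throughout, $K_n\sim C\log n$ with $C>0$.

*Step 1.* Form the tree of all strings $w$ with $N_n(w)\ge2$.

*Step 2.* Remove each leaf $uw$ with $\Delta_n(uw)<K_n$.

*Step 3.* Repeat Step 2 until nothing changes.

The internal nodes of the resulting tree are
$$\widehat\tau_n=\{w:\ N_n(uv)\ge2\text{ and }\Delta_n(uv)\ge K_n\text{ for some }v\succeq w,\ u\in\mathcal X\}.\tag{2}$$

*Remark 1.* Ferrari & Wyner's displayed statistic also counts, in its weight, an occurrence of $uw$ at time $n$. Their proof uses the weight $N_n(uw)$, as we do. The extra occurrence at most doubles the statistic, so with it Theorems 1 and 2 hold with twice the stated constants.

## 4 Consistency

Let $\alpha(k)$ be the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$.

**Definition 3.** For $u\in\mathcal X$ and $P(uv)>0$ let
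$$H(uv)=P(uv)\sum_x\Big(\sqrt{P(x|uv)}-\sqrt{P(x|v)}\Big)^2 .$$
The *signal* of $w$ is $S(w)=\sup\{H(uv):v\succeq w,\ u\in\mathcal X,\ P(uv)>0\}$.

A string of positive probability belongs to $\tau$ exactly when its signal is positive.

**Assumption 1.** There are positive integers $g_n=n^{o(1)}$ such that $n^a\alpha(g_n)\to0$ for every $a>0$.

**Assumption 2.** The truncation levels $d_n$ satisfy, with $\min\emptyset=\infty$,
$$\frac{n}{g_n\log^2n}\ \min_{w\in\tau|_{d_n}}S(w)\longrightarrow\infty .$$

Assumption 1 says that $\alpha$ decays faster than every power. Under geometric mixing, $g_n/\log n$ may tend to infinity arbitrarily slowly. Assumption 2 then only asks that the signals be large compared with $(\log n)^3/n$.

Ferrari & Wyner assume continuous conditional probabilities, geometric mixing, $d_n\le n^\delta$, and transition probabilities of at least $1/n$. Let $\Gamma_n$ and $\Upsilon_n$ be the minima of $P(uv)$ and of $\|P(\cdot|uv)-P(\cdot|v)\|_1$ over the leaves $uv$ of the truncated tree. They also need, for some $\sigma\in(0,1)$, $\theta>0$ and $\gamma<(1-\sigma)/2$,
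$$\Gamma_n\ge n^{-\gamma},\qquad \Upsilon_n^2\ge\frac{(\log n)^{1+\theta}}{(n\Gamma_n)^{1-\sigma}}.\tag{3}$$
This is the form required by inequality (13) of their proof. Their displayed assumption has $\Gamma_n^{(1-\sigma)/2}$ in place of $\Gamma_n$ in the denominator, which is not sufficient; see the check of Example 1 in the Appendix. On $\tau|_{d_n}$ we have $S(w)\ge\Gamma_n\Upsilon_n^2/4$, so (3) gives $nS(w)\ge n^{\sigma/2}/4$. Their hypotheses therefore imply ours.

The closest later result for likelihood ratio pruning is Theorem 2.14 of Garivier & Leonardi (2011), who prune with $\Lambda_n$. Without mixing, they bound the probability of overestimation by $e(K_n\log n+m^2)n^2e^{-K_n/m^2}$, which tends to zero for $C>2m^2$. Duarte *et al.* (2006) allow any positive constant, but estimate only the context of the current past. Gallo & Leonardi (2015), Oliveira (2015) and Belloni & Oliveira (2017) use other rules, calibrated for $n^2$ candidate strings. For finite trees under $\beta$-mixing, the last paper needs a smaller logarithmic factor than our Assumption 2.

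Penalized likelihood is treated by Csiszár & Talata (2006) and, with unrestricted depth and growing truncation, by Talata & Duncan (2011). Van Handel (2011) studies minimal penalties for the Markov order. Those criteria charge for the whole path to a deep node, so their constants do not transfer to the Context algorithm.

Below, "eventually almost surely" means with probability one for all large $n$.

**Theorem 1.** *Let $C>1$. Under Assumption 1, $\widehat\tau_n\subseteq\tau$ eventually almost surely. Under Assumptions 1 and 2,*
$$\widehat\tau_n|_{d_n}=\tau|_{d_n}\quad\text{eventually almost surely.}$$

**Theorem 2.** *Let the process be stationary, with no mixing assumption.*

*(i) If $C>3/2$, then $\widehat\tau_n\subseteq\tau$ eventually almost surely.*

*(ii) If $C>1$ and the process is ergodic, then for each fixed $d$, $\widehat\tau_n|_d=\tau|_d$ eventually almost surely.*

None of these constants can be lowered.

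**Theorem 3.** *(i) Consider a Markov chain of order at most $d$, $d\ge1$, with positive transition probabilities. Suppose that $C<1-1/m$, or that the symbols are independent and $C<1-\min_xP(x)$. Then, eventually almost surely, $\widehat\tau_n\setminus\tau$ contains a string of length $d$.*

*(ii) There is a binary stationary ergodic process such that, for every $C<3/2$,*
$$\mathbb P\big[\widehat\tau_n\setminus\tau\text{ contains a string shorter than }\log n\big]\longrightarrow1 .$$

The chains in (i) satisfy Assumptions 1 and 2, and $\min_xP(x)$ can be arbitrarily small. Hence Theorems 1 and 2(ii) fail for every $C<1$, on every alphabet.

The bounds on overestimation come from one finite-sample inequality.

**Proposition 1.** *Let $X_1,\dots,X_n$ be any $\mathcal X$-valued random variables. Let $\mathcal S$ be a set of strings, each satisfying (1) for $t<n$ with some probability vector $P(\cdot|w)$. Let $\eta\in[0,1]$ and $\ell\in\{1,2,\dots,\infty\}$ be such that every $w\in\mathcal S$ has $|w|<\ell$ and $\varepsilon(w)\notin(0,\eta)$. Then, for $2\le K\le n$,*
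$$\mathbb P\Big[\max_{k\le n}\,\sup_{w\in\mathcal S}\Lambda_k(w)\ge K\Big]\le c\,(K+\log n)^{2m(m+1)+1}\;n\,\min\{\sqrt n,\ 1/\eta,\ \ell\}\;e^{-K},$$
*where $c$ depends only on $m$.*

*Example 1.* Take the stationary alternating renewal process of Ferrari & Wyner's Example 3. Its runs of zeros and ones have independent lengths, equal to $j\ge1$ with probability $c_1\rho_1^j+c_2\rho_2^j$, where $c_1,c_2>0$ and $0<\rho_2<\rho_1<1$. Let $C>1$ and
$$\kappa=1/\log(\rho_1/\rho_2^2).$$
If $\limsup d_n/\log n<\kappa$, the truncated tree is recovered eventually almost surely. If $\liminf d_n/\log n>\kappa$, the probability of recovery tends to zero. Thus Theorem 1 gives the exact first-order depth that the algorithm reaches.

*Remark 2.* All three theorems hold, with the same proofs, if the condition on $uv$ in (2) is replaced by $\Lambda_n(v)\ge K_n$. This is the version studied by Garivier & Leonardi. For it, the proof of Theorem 3(i) gives failure for every $C<1$ and *every* Markov chain with positive transition probabilities.

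## 5 Conclusions

The cut-off constant of the Context algorithm need not grow with the alphabet. Its critical value is $1$ for mixing processes and for any fixed truncation level. It is $3/2$ if overestimation is to be avoided at all depths for all stationary processes. We have not settled the boundary values of $C$, the best logarithmic factor in Assumption 2, or the critical constant under continuity alone.

## Appendix

The letter $c$ denotes constants that may change from line to line. We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches level $z$ with probability at most $1/z$.

### Proof of Proposition 1

As in Ferrari & Wyner, each string is weighted by its probability of appearing, $p(w)=\mathbb P[N_n(w)\ge1]$. Put $r=m(m+1)$ and
$$G_k(w)=\Lambda_k(w)+N_k(w)\,D\big(\widehat P_k(\cdot|w),P(\cdot|w)\big).$$
The first lemma is a multivariate variant of the martingale and peeling argument of Garivier & Leonardi (2011). Treating all cells at once avoids any loss in the exponent.

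**Lemma 1.** *For $w\in\mathcal S$ and $2\le y\le2n$,*
$$\mathbb P\Big[\max_{k\le n}G_k(w)\ge y\Big]\le p(w)\,(cy\log n)^re^{-y}.$$

*Proof.* Classify the occurrences of $w$ by the preceding symbol $u$, with one extra class for an occurrence at time $|w|$. For the sample $X_1^k$, let $a_{ux}$ count the occurrences of class $u$ that are followed by $x$. Set
$$\mu_{ux}=P(x|w)\sum_{x'}a_{ux'},\qquad f_{ux}(\theta)=a_{ux}\theta-\mu_{ux}(e^\theta-1).$$
There are $r$ cells $(u,x)$, and
$$\sum_{u,x}\sup_\theta f_{ux}(\theta)=\sum_{u,x}a_{ux}\log\frac{a_{ux}}{\mu_{ux}}\ge G_k(w).\tag{4}$$
The difference in the last inequality is the nonnegative analogue of $\Delta_k$ for the extra class.

Let $\Theta$ consist of $0$ and the points $\pm(y+1)(1-1/y)^j$ for $0\le j\le\lceil y\log(n(y+1))\rceil$. Then $|\Theta|\le cy\log n$, and the smallest positive point is at most $1/n$. Fix a cell, drop its indices, and write $f^*=\sup f$. We claim that
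$$\max_\Theta f\ge\min\{f^*,y\}-1.\tag{5}$$
If $\mu=0$, then $a=0$ almost surely and $f\equiv0$. Otherwise $f$ is concave, $f(0)=0$, and the supremum is at $\theta^*=\log(a/\mu)\in[-\infty,\infty)$. There are four cases.

- If $|\theta^*|\le1/n$, then $f^*\le(a-\mu)\theta^*\le1$, and the point $0$ suffices.
- If $1/n<|\theta^*|\le y+1$, some grid point lies between $(1-1/y)\theta^*$ and $\theta^*$. By concavity, $f\ge(1-1/y)f^*$ there.
- If $\theta^*>y+1$, then $a\ge1$ and $\mu e^{y+1}\le a$, so $f(y+1)\ge ay\ge y$.
- If $\theta^*<-y-1$, then $f^*\le\mu$ and $f(-y-1)\ge\mu\,(1-(y+2)e^{-y-1})\ge(1-1/y)\mu$.

This proves (5). By (4) and (5), if $G_k(w)\ge y$, then for some $\theta\in\Theta^r$,
$$Z_k(\theta):=\exp\sum_{u,x}f_{ux}(\theta_{ux})\ge e^{y-r}.$$

After an occurrence of class $u$, the process $Z(\theta)$ is multiplied by a factor with conditional mean $se^{1-s}\le1$, where $s=\sum_xP(x|w)e^{\theta_{ux}}$; this uses (1). At other times it is unchanged. It is therefore a supermartingale, equal to $1$ up to the first occurrence of $w$. Apply Ville's inequality from that time, which is less than $n$ with probability $p(w)$, and sum over $\Theta^r$. ∎

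The next two lemmas limit the number of strings that matter. The *period* of a nonempty string $w$ is the least $s\in\{1,\dots,|w|\}$ such that $w_{i+s}=w_i$ whenever both are defined.

**Lemma 2.** *A string of length $n$ has at most $sn$ distinct nonempty substrings of period at most $s$.*

*Proof.* Assign each such substring to the time $t$ of its first occurrence. Let $z$ be the longest one assigned to $t$, with period $s'\le s$. Every suffix of $z$ of length at most $|z|-s'$ has already occurred at time $t-s'$. So at most $s'$ substrings are assigned to $t$. ∎

Let $V(w)$ be the sum of $\varepsilon(w')$ over the proper prefixes $w'$ of $w$ that lie in $\mathcal S$. Part (a) below is a weighted form of the longest-repeat bound for finite-energy processes (Shields, 1997).

**Lemma 3.** *Let $h>0$.*

*(a) The probability that some $w$ with $V(w)>h$ occurs twice in $X_1^n$ is at most $n^2e^{-h}$.*

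*(b) $\displaystyle\sum_{w\in\mathcal S,\ V(w)\le h}\varepsilon(w)p(w)\le n(h+1)$.*

*Proof.* (a) For $0\le i<j<n$ consider
$$Y_l=1\{X_{i+1}^{i+l}=X_{j+1}^{j+l}\}\,\exp V(X_{j+1}^{j+l}),\qquad 0\le l\le n-j.$$
Given $X_1^{j+l}$, the symbol $X_{i+l+1}$ is known. If $w'=X_{j+1}^{j+l}$ lies in $\mathcal S$, the match continues with probability at most $1-\varepsilon(w')$, while the exponential is multiplied by $e^{\varepsilon(w')}$. Otherwise the exponential is unchanged. Hence $Y$ is a supermartingale with $Y_0=1$. Apply Ville's inequality and sum over $i$ and $j$.

(b) Fix one of the $n$ starting positions. Consider the substrings $w\in\mathcal S$ that start there and have $V(w)\le h$. Their values of $\varepsilon$ sum to $V(z)+\varepsilon(z)\le h+1$, where $z$ is the longest of them. Sum over the positions and take expectations. ∎

Put $h=K+\log n$. We apply Lemma 1 only with $K\le y\le h$, so its factor $(cy\log n)^r$ is at most $ch^{2r}$. We prove the three bounds in the minimum in turn.

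*The bound with $\ell$.* We have $\Lambda_k\le G_k$ and $\sum_{w\in\mathcal S}p(w)\le n\ell$. Apply Lemma 1 with $y=K$.

*The bound with $1/\eta$.* Discard the event in Lemma 3(a), whose probability is at most $ne^{-K}$. If $\Lambda_k(w)>0$, then $w$ is followed by two different symbols. It then occurs twice and, almost surely, $\varepsilon(w)>0$. So only
$$\mathcal S'=\{w\in\mathcal S:V(w)\le h,\ \varepsilon(w)>0\}$$
matters. Lemma 3(b) gives $\sum_{\mathcal S'}p(w)\le n(h+1)/\eta$, and we again take $y=K$.

*The bound with $\sqrt n$.* By Lemma 2, the empty string and the strings of period at most $\sqrt n$ have total weight at most $1+n^{3/2}$. For these we take $y=K$.

Now let $w\in\mathcal S'$ have period greater than $\sqrt n$. Its length and the gaps between its occurrences exceed $\sqrt n$, so $N_k(w)\le\sqrt n$. Suppose that $\Lambda_k(w)\ge K$. Fix a most likely symbol under $P(\cdot|w)$. Then $j\ge1$ occurrences of $w$ are followed by some other symbol. With $\mu=N_k(w)\varepsilon(w)$, the variational formula in (4), applied to the pooled counts, gives
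$$N_k(w)\,D\big(\widehat P_k(\cdot|w),P(\cdot|w)\big)\ge j\theta-\mu(e^\theta-1)\quad\text{for every }\theta .$$
Put $\delta(w)=\sqrt n\,\varepsilon(w)+n^{-1/2}$, so that $\mu\le\delta(w)$. If $\delta(w)<1$, take $\theta=\log(1/\delta(w))$. In all cases we obtain
$$G_k(w)\ge y(w):=K+\max\{0,\ \log(1/\delta(w))-1\}.$$
The level $y(w)$ is deterministic, lies in $[K,h]$, and satisfies $e^{-y(w)}\le e\,\delta(w)e^{-K}$. By Lemma 3(b) and the bound $\sum_wp(w)\le n^2$,
$$\sum_{w\in\mathcal S'}p(w)\delta(w)\le n^{3/2}(h+1)+n^{3/2}.$$
Lemma 1 with $y=y(w)$ completes the proof. ∎

### Proof of Theorem 1

If $w\in\widehat\tau_n\setminus\tau$, then almost surely $w$ and the string $v$ in (2) are sufficient, and $\Lambda_n(v)\ge K_n$. So Proposition 1 controls overestimation.

A constant process is trivial, so assume that $p_*=\max_xP(x)<1$. Put
$$J=\lceil6\log n/\log(1/p_*)\rceil,\qquad \ell_n=8Jg_n .$$
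Then $\ell_n\asymp g_n\log n=n^{o(1)}$.

**Lemma 4.** *Under Assumption 1 and for large $n$, every string of length at least $\ell_n$ has probability less than $1/n$. Moreover, the probability that some string of length $\ell_n$ occurs twice in $X_1^n$ is $O(n^{-4})$.*

*Proof.* Write $g=g_n$. Prescribe the symbols at $s$ times that are at least $g$ apart. By induction, the probability of the resulting event is within $s\alpha(g)$ of the product of the marginal probabilities. A string of length at least $\ell_n$ therefore has probability at most $p_*^J+J\alpha(g)=O(n^{-6})$.

Next suppose that $X_{i+a}=X_{i+a+s}$ for $1\le a\le\ell_n$, for given $i$ and $s\ge1$. If $s<g$, replace $s$ by a multiple of it in $[g,2g)$. The equalities remain true for $a\le6Jg$. Choose $J$ such values of $a$ so that the $2J$ points $a$, $a+s$ are at least $g$ apart. This can be done greedily, since each choice excludes fewer than $6g$ values. The chosen equalities have probability at most
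$$\Big(\sum_xP(x)^2\Big)^J+2Jm^J\alpha(g)=O(n^{-6}),$$
because $m^J$ is polynomial in $n$. Sum over $i$ and the original $s$. ∎

Fix $C'\in(1,C)$ and let $n$ run through the powers of two. For large $n$ we have $K_k\ge C'\log n$ for all $k\in(n/2,n]$. Outside the event in Lemma 4, only strings shorter than $\ell_n$ can have $\Lambda_k>0$. Proposition 1 with $\ell=\ell_n$ gives
$$\mathbb P\big[\widehat\tau_k\not\subseteq\tau\text{ for some }k\in(n/2,n]\big]\le O(n^{-4})+n^{1-C'+o(1)}.\tag{6}$$
This is summable over the powers of two, so the Borel–Cantelli lemma proves the first assertion.

For underestimation we use a standard blocking argument.

**Lemma 5.** *Suppose Assumption 1 holds and $g_n\le b\le n$. Let $A$ be a set of strings of one common length between $1$ and $b$, and let $N(A)$ count their occurrences in $X_1^n$. With probability $1-O(n^{-4})$, uniformly in $A$ and $b$,*
$$|N(A)-nP(A)|\le c\Big(\sqrt{nP(A)\,b\log n}+b\log n\Big).$$

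*Proof.* Cut the time axis into blocks of length $2b$, and count the occurrences that end in each block. The counts of the odd blocks depend on time intervals at least $g_n$ apart, and each takes at most $2b+1$ values. Splitting an event according to the value of the last count shows that making this count independent of the earlier ones costs at most $(2b+1)\alpha(g_n)$ in total variation. By induction, all odd counts can be made independent at a cost of at most $3n^2\alpha(g_n)=O(n^{-4})$.

Bernstein's inequality says that a sum of independent variables in $[0,2b]$, with mean $\nu$, is within $\sqrt{4b\nu x}+2bx$ of $\nu$ with probability at least $1-2e^{-x}$. Take $x=4\log n$ and treat the even blocks in the same way. Finally, $0\le nP(A)-\mathbb EN(A)\le b$. ∎

By Lemma 4, the strings $w$ with $P(w)\ge1/n$ are shorter than $\ell_n$, so there are at most $n\ell_n$ of them. Apply Lemma 5 with $A=\{wx\}$ and $b=\ell_n$, and use $|\sqrt s-\sqrt t|\le\min\{|s-t|/\sqrt t,\sqrt{|s-t|}\}$. By the Borel–Cantelli lemma, eventually almost surely,
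$$\Big|\sqrt{N_n(w,x)}-\sqrt{nP(wx)}\Big|\le c\sqrt{\ell_n\log n}\quad\text{for all such $w$ and all }x.\tag{7}$$

Let $w\in\tau|_{d_n}$, and choose $v\succeq w$ and $u$ with $H(uv)\ge S(w)/2$. By Assumption 2, $nH(uv)/(\ell_n\log n)\to\infty$ uniformly in $w$. Since $H(uv)\le2P(uv)\le2P(v)$, inequality (7) applies to both $uv$ and $v$. In particular $N_n(uv)\ge2$.

Let $a$ and $b$ be the vectors with entries $\sqrt{N_n(uv,x)}$ and $\sqrt{N_n(v,x)}$. Let $a'$ and $b'$ have entries $\sqrt{nP(uvx)}$ and $\sqrt{nP(vx)}$. Since $D(p,q)\ge\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, we have, in Euclidean norm,
$$\sqrt{\Delta_n(uv)}\ge\Big\|a-\|a\|\frac{b}{\|b\|}\Big\|,\qquad \sqrt{nH(uv)}=\Big\|a'-\|a'\|\frac{b'}{\|b'\|}\Big\| .$$
The two norms differ by at most
$$2\|a-a'\|+\|a'\|\,\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le2\|a-a'\|+2\|b-b'\|,$$
where we used $\|a'\|\le\|b'\|$. Hence, by (7),
$$\sqrt{\Delta_n(uv)}\ge\sqrt{nH(uv)}-c\sqrt{\ell_n\log n}.$$
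For large $n$ this exceeds $\sqrt{K_n}$, uniformly in $w$. So $w\in\widehat\tau_n$ by (2), which proves the second assertion. ∎

### Proof of Theorem 2

(i) Apply Proposition 1 to all sufficient strings, with $\eta=0$ and $\ell=\infty$. For $C'\in(3/2,C)$, the probability in (6) is at most $n^{3/2-C'+o(1)}$. This is again summable over the powers of two.

(ii) Let $\mathcal S$ consist of the sufficient strings that have a sufficient suffix shorter than $d$. Overestimation within $\widehat\tau_n|_d$ requires $\Lambda_n(v)\ge K_n$ for some $v\in\mathcal S$. On $\mathcal S$ the function $\varepsilon$ takes finitely many values, so we may take $\eta>0$. The argument of (6) then gives $\widehat\tau_n|_d\subseteq\tau$ eventually almost surely.

Conversely, each of the finitely many $w\in\tau|_d$ has some $v\succeq w$ and $u$ with $H(uv)>0$. By the ergodic theorem, $N_n(uv)\to\infty$ and $\liminf\Delta_n(uv)/n\ge H(uv)$ almost surely. So eventually $w\in\widehat\tau_n$. ∎

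### Proof of Theorem 3(i)

Let $\delta>0$ be a lower bound for the transition probabilities, and call two of the symbols $0$ and $1$. Put $\pi(u)=P(u1^d)/P(1^d)$, and let $u_0$ minimize $\pi$. Then $\pi(u_0)\le1/m$, and $\pi(u_0)=\min_xP(x)$ in the independent case.

Fix $\beta\in(0,1)$. We show that, eventually almost surely, there is a string $w$ with $|w|\ge d$, $N_n(u_0w)\ge2$ and
$$\Delta_n(u_0w)=\big(\beta(1-\pi(u_0))+o(1)\big)\log n,\qquad \Lambda_n(w)=(\beta+o(1))\log n.\tag{8}$$
The suffix of $w$ of length $d$ is sufficient. Taking $\beta$ close to $1$ therefore proves the assertion, and also the last claim of Remark 2.

*A family of strings.* We use a synchronizing prefix in the manner of Gilbert (1960). Let $h=\lceil\sqrt{\log n}\rceil$. Start from $1^h0$, extend it to the right until its probability first drops below $(\log n)^2/n$, and then append a $0$. All strings obtained in this way have length $O(\log n)$ and probability between $\delta^2(\log n)^2/n$ and $(\log n)^2/n$.

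Keep those in which $1^h$ appears only at the start. Their total probability is at least
$$P(1^h0)\,\delta\,\big(1-O(\log n)(1-\delta)^h\big)=n^{-o(1)}.$$
Classify them by their length, their last $d$ symbols, and their counts of all substrings of length $d+1$. There are $(\log n)^{O(1)}$ classes. So one class $W$ has $|W|=n^{1-o(1)}$. Its members share a probability $\lambda/n$, with $\lambda\asymp(\log n)^2$, and a transition law $q\ge\delta$. By the Markov property,
$$P(uwx)=\pi(u)q(x)\lambda/n\qquad(w\in W).$$

*Conditional independence.* Two occurrences of members of $W$ cannot overlap. Indeed, the prefix $1^h$ of the later one would either lie inside the earlier one or cover its final $0$. Call the intervals that these occurrences occupy in $X_1^n$ *slots*.

Replace the content of a slot by another member of $W$. This preserves the set of slots and the symbols adjacent to each slot. It also preserves the first $d$ symbols of the sample and its counts of substrings of length $d+1$, and hence its probability. So, given the slots and the symbols outside them, the contents are independent and uniform on $W$.

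Let $n_{ux}$ be the number of slots preceded by $u$ and followed by $x$. It is determined by the conditioning. The chain is geometrically mixing, so Lemma 5 shows that, with probability $1-O(n^{-4})$,
$$n_{ux}/|W|=\lambda\pi(u)q(x)+o(1)\quad\text{for all }u,x.$$
We work conditionally on such a configuration. The counts $N_n(uw,x)$, $w\in W$, then have the law of independent Poisson variables with means $n_{ux}/|W|$, conditioned on their $m^2$ totals being the $n_{ux}$. This conditioning event has probability at least $(e\sqrt n)^{-m^2}$.

*An atypical table.* Let $\varphi$ be the indicator of $u_0$, standardized to mean $0$ and variance $1$ under $\pi$. Let $\psi$ be the indicator of $0$, standardized under $q$. Put $s=\sqrt{2\beta\log n/\lambda}$, which tends to zero, and
$$t_{ux}=\big\lfloor\lambda\pi(u)q(x)\,(1+s\varphi(u)\psi(x))\big\rfloor .$$
By Stirling's formula, in the Poisson model a given $w$ has the table $(t_{ux})$ with probability
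$$\exp\big(-(1+o(1))\lambda s^2/2+O(\log\lambda)\big)=n^{-\beta+o(1)}.$$
So the conditional probability that no $w\in W$ has this table is at most $(e\sqrt n)^{m^2}\exp(-n^{1-\beta-o(1)})$, which is summable.

A string with this table satisfies $N_n(uw)\sim\lambda\pi(u)$ and
$$\widehat P_n(x|uw)=q(x)(1+s\varphi(u)\psi(x))+O(1/\lambda),\qquad \widehat P_n(x|w)=q(x)+O(1/\lambda).$$
The last error term allows for an occurrence at the start of the sample. Since $1/\lambda=o(s)$, a quadratic expansion gives $\Delta_n(uw)=(\beta\pi(u)\varphi(u)^2+o(1))\log n$. Finally, $\pi(u_0)\varphi(u_0)^2=1-\pi(u_0)$ and $\sum_u\pi(u)\varphi(u)^2=1$. This proves (8). ∎

### Proof of Theorem 3(ii)

We construct a process in which some string occurs exactly three times, each time followed by a symbol of probability $n^{-1/2+o(1)}$, while its parent occurs often.

*Blocks and rounds.* For $k\ge2$ put $L=2^k$ and $M=k2^k$. A *$k$-block with parameters* $(i,j)$, $i,j\ge1$, is the string
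$$0^i\,1\,0^j\,(1^k0)^T\,01 .$$
The variable $T$ is drawn afresh after $(i,j)$ has been chosen, with $\mathbb P[T=t]=L^{-1}(1-1/L)^{t-1}$ for $t\ge1$. A *$k$-round* is a list of $4M$ such blocks, produced in three stages.

(a) Draw a label $a$ uniformly from $\{1,\dots,k\}$. For each $j$ with $aM<j\le(a+1)M$, produce two blocks with parameters $(M+1,j)$. Let $j^*$ be the first $j$ whose two values of $T$ are equal and at most $L$. Call the common value $t^*$.

(b) Produce blocks with parameters $(2,j^*),(3,j^*),\dots$, going no further than $(M+1,j^*)$. Stop at the first one with $T=t^*$, and call its parameters $(i^*,j^*)$.

(c) Complete the round with blocks with parameters $(i^*-1,j^*)$.

If the search in (a) or (b) fails, complete the round with parameters $(1,1)$ instead.

For $t\le L$ we have $\mathbb P[T=t]\ge1/(eL)$. So the two searches fail with probabilities at most $e^{-k/e^2}$ and $e^{-k/e}$. Stage (c) has between $M$ and $2M$ blocks. Each has $T\ge t^*$ with probability at least $1/e$, and $T=t^*$ with probability at most $1/L$.

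Call the round *good* if both searches succeed, at least $M/3$ blocks of stage (c) have $T\ge t^*$, and at most $3k$ of them have $T=t^*$. By Chebyshev's inequality, a $k$-round is good with probability tending to one as $k\to\infty$.

*The process.* Independently for each $k$, concatenate a two-sided sequence of independent $k$-rounds, with the origin uniform among the $4M$ positions of its round. This gives a stationary stream of $k$-blocks. Independently of the streams, draw i.i.d. scales $\xi_b$, $b\in\mathbb Z$, with probabilities $p_k\propto k^{-4}2^{-k}$. Merge the streams by letting $B_b$ be the next block of stream $\xi_b$.

The state of a stream consists of its current label and the blocks produced so far in its current round. This state is an irreducible stationary Markov chain on a countable set. So is the joint state, indexed by $b$, of the streams $k\le k_0$, because each coordinate can be advanced alone and the product of the stationary laws is invariant. These joint chains are ergodic, and as $k_0\to\infty$ they determine $(B_b)$. Hence $(B_b)$ is stationary and ergodic.

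A $k$-block has mean length $O(k^22^k)$, so $\mu=\mathbb E|B_0|<\infty$. Weight the law of $(B_b)$ by $|B_0|/\mu$, concatenate the blocks, and place time $0$ uniformly in $B_0$. This is the tower construction (Kakutani, 1943), which turns an ergodic base with integrable height into an ergodic system. It defines a binary stationary ergodic process. For any string $z$, $\mu P(z)$ is the unweighted mean number of occurrences of $z$ that end in $B_0$.

*The string $s_k=01^k0$ is sufficient.* Let $z\succeq s_k$ have positive probability. An occurrence of $z$ ending in $B_0$ must end with the $t$-th copy of $1^k0$ in that block, for some $t$. This happens exactly when $\xi_0=k$, $T\ge t$, and an event depending only on the earlier blocks and the parameters of $B_0$ occurs. The next symbol is $0$ exactly when $T=t$. Given $\xi_0=k$, the variable $T$ is independent of that event, and $\mathbb P[T=t]=\mathbb P[T\ge t]/L$. Summing over $t$ gives $P(0|z)=1/L$, whatever $z$ is.

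*The sample contains a good round.* Given $n$, let $k$ be the largest integer with $np_k/\mu\ge16M$. Since $M/p_k\propto k^54^k$, we have $k\sim\log n/\log4$, and $np_k/\mu\le80M$ for large $n$.

Put $n_-=\lfloor3n/(4\mu)\rfloor$ and $n_+=\lceil2n/\mu\rceil$. Let $R$ be the first $k$-round that starts at an index $b\ge1$. Under the unweighted law, each of the following events has probability tending to one.

- Wherever time $0$ lies in $B_0$, the sample $X_1^n$ contains $B_1,\dots,B_{n_-}$ and is contained in $B_0,\dots,B_{n_+}$. This follows from the ergodic theorem.
- At least $8M$ of the former blocks, and at most $200M$ of the latter, have scale $k$. This follows from Chebyshev's inequality.
- The round $R$ is good, and its label differs from those of the preceding $k$-round and the following fifty.

The weighted law is absolutely continuous with respect to the unweighted one, so the same is true under it. On these events $R$ lies inside the sample, and no other $k$-block meeting the sample has second parameter $j^*$.

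*The statistic.* With $i^*$, $j^*$ and $t^*$ taken from $R$, let
$$v=0^{i^*-1}\,1\,0^{j^*}(1^k0)^{t^*}.$$
An isolated $1$ whose next run of ones has length $k$ must be the first $1$ of a $k$-block. Hence $v$ occurs once in each $k$-block with $i\ge i^*-1$, $j=j^*$ and $T\ge t^*$, and nowhere else. The same holds for $0v$, with $i\ge i^*$. In both cases the next symbol is $0$ exactly when $T=t^*$.

Thus $0v$ occurs three times, twice in stage (a) and once in stage (b), and it is always followed by $0$. Since $R$ is good, $N_n(v)\ge M/3$ and $N_n(v,0)\le3k+3\le6k$. Therefore $\widehat P_n(0|v)\le18/L$, and
$$\Delta_n(0v)\ge3\log(2^k/18)=\big(\tfrac32+o(1)\big)\log n .$$
For $C<3/2$ this exceeds $K_n$ when $n$ is large. Since $s_k\preceq v$, we get $s_k\in\widehat\tau_n\setminus\tau$. Its length $k+2$ is less than $\log n$ for large $n$. ∎

### Check of Example 1

Each run length is a mixture of two geometric variables. The process is therefore a function of an irreducible aperiodic chain on four states, and it is geometrically mixing. The same representation gives, for $k\ge1$ and some $a_1,a_2>0$,
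$$P(1^k)=a_1\rho_1^k+a_2\rho_2^k,\qquad P(01^k)=P(1^k)-P(1^{k+1}),$$
as in Lemma 6 of Ferrari & Wyner. With $\vartheta=\rho_2/\rho_1$ and $a=(\rho_1-\rho_2)a_2/a_1$, it follows that
$$P(1|1^k)=\rho_1-(a+o(1))\vartheta^k,\qquad P(1|01^k)=\rho_1+O(\vartheta^k).$$
Hence $H(1^{k+1})\asymp(\rho_1\vartheta^2)^k=e^{-k/\kappa}$, and the same holds for zeros. Strings containing both symbols are sufficient, so $\tau=\{0^k,1^k:k\ge0\}$. Assumption 2 therefore holds when $\limsup d_n/\log n<\kappa$.

Now let $\liminf d_n/\log n>\kappa$, and put $k=d_n-1$. Define a law $Q$ on $\mathcal X^n$ with the same conditional probabilities as the process, except that each occurrence of $1^k$ is followed by $1$ with probability $\rho_1$. By the chain rule, the Kullback–Leibler information of the law of $X_1^n$ relative to $Q$ is $O(n\rho_1^k\vartheta^{2k})$, which tends to zero.

Under $Q$, Proposition 1 applies to all $v\succeq1^k$ with $\eta=\min\{\rho_1,1-\rho_1\}$. It gives $Q[1^k\in\widehat\tau_n]\to0$. By Pinsker's inequality, $\mathbb P[1^k\in\widehat\tau_n]\to0$ as well, although $1^k\in\tau|_{d_n}$.

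Finally, take $\rho_1=e^{-0.4}$, $\vartheta=e^{-0.35}$ and $d_n=\lfloor\log n\rfloor$. Inequalities (28) and (29) of Ferrari & Wyner give $\Gamma_n\ge cn^{-0.4}$ and $\Upsilon_n^2\ge cn^{-0.7}$. With $\sigma=0.1$ and $\gamma=0.42$, their displayed assumption asks only for $\Upsilon_n^2\ge n^{-0.738+o(1)}$, so it holds. But $\kappa=1/1.1<1$, so recovery fails. This is why we state their condition in the form (3). ∎
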